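# A Short Completeness Proof for Instantiation-Based Solving of ∃∀ Linear Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short correctness proof for the instantiation procedure of Reynolds, King and Kuncak, which uses a quantifier-free solver to decide ∃∀ sentences of linear real arithmetic (LRA) or linear integer arithmetic (LIA). One invariant handles both theories: each selection step moves a counterexample along a line to another counterexample. The proof covers their integer selection function and their midpoint selection function for LRA unchanged, under all nondeterministic choices. Their infinitesimal selection function for LRA needs a correction. We give a three-variable sentence on which it never yields an answer, and we prove it complete when the $i$-th variable uses $\delta^i$ in place of a shared infinitesimal $\delta$.

## 1 Introduction

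Verification and synthesis often lead to sentences $\exists \vec a\,\forall \vec x\,\varphi$ of linear arithmetic. Quantifier elimination decides them, but it builds a full quantifier-free equivalent where a few instances of the universal quantifier might be enough. Reynolds, King and Kuncak [11] gave a procedure that derives such instances from counterexamples, one at a time. Their main results, Theorems 2 and 3, state that it is sound and complete for LRA and for LIA.

The work in their proof lies in showing that each instance excludes the counterexample it came from. They argue separately for the two theories, and their integer argument tracks congruences through a special kind of substitution. We use three observations instead.

- The integer selection function performs ordinary substitution of terms with rational coefficients. It merely stores them over a common denominator $\theta$.
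- Substituting a term for a variable has the same effect as changing the value of that variable. A step can therefore be checked on one value, which must stay in an interval.
- Over the integers this value changes by a multiple of $\theta$, so the terms under construction keep integer values.

**Related Work.** The procedure and its selection rules are from [11], as is the plan of proving termination from finiteness and model preservation. A journal version [12] discusses mixed arithmetic and further alternations. Our numbering and our counterexample refer to [11]; we make no claim about [12] or about the implementation in CVC4.

The real rules descend from the methods of Loos and Weispfenning [10] and of Ferrante and Rackoff [6]. The integer rule descends from Cooper's method [4], which already contains the idea of shifting a solution by a period until it is close to a bound. Other model-guided methods include model-based projection [8, 1] and the term selection of Farzan and Kincaid [5]. Chistikov, Mansutti and Starchak [3], following Weispfenning, treat integer quantifier elimination as Gaussian elimination. Haase et al. [7] use rational affine witnesses that are integral at the given parameter values. We adopt the viewpoint of these last two papers, but use none of their results.

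**Contributions.** Section 2 proves one invariant for both theories and derives termination from it. Sections 3 and 4 check its hypothesis in a few lines per rule. For ∃∀ sentences over the reals alone or the integers alone, this shows that every run terminates with the correct answer when the procedure uses

- the integer rule of [11, Fig. 7], unchanged;
- the midpoint rule of [11, Fig. 4], unchanged; or
- the infinitesimal rule of [11, Fig. 3], with $\delta^i$ in place of $\delta$ for the $i$-th variable.

Some change to the last rule is necessary: Section 3.1 shows that Theorem 2 of [11] is false as stated.

### 1.1 Preliminaries

The input is $\exists \vec a\,\forall \vec x\,\varphi[\vec a,\vec x]$ with $\vec x=(x_1,\dots,x_n)$. The formula $\varphi$ is a Boolean combination of strict linear inequalities. Non-strict inequalities are negated atoms, and an equality $\approx$ abbreviates two of them. In LIA, the variables and the coefficients of $\varphi$ are integers. An *integer term* is a linear term with integer coefficients and constant. As in [11], we assume a solver that decides quantifier-free formulas and supplies models.

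We write $r^{\mathcal I}$ for the value of $r$ in an interpretation $\mathcal I$, and $\mathcal I[e\mapsto v]$ for $\mathcal I$ with the value of $e$ changed to $v$. Ordinary substitution satisfies

$$(r\{e\mapsto s\})^{\mathcal I}=r^{\mathcal I[e\mapsto s^{\mathcal I}]}. \tag{1}$$

Like terms are always collected. Each literal in which $e$ does not cancel has a fixed *solved form*, which is an equivalent lower or upper bound on $e$. In LRA it is $e>\ell$, $e\ge\ell$, $e<u$ or $e\le u$, obtained by rearranging. In LIA it is $ce\ge\ell$ or $ce\le u$, where $c$ is a positive integer and $\ell,u$ are integer terms, and the equivalence is over integer interpretations. The terms $\ell,u$ do not contain $e$.

Real terms may have a polynomial in a symbol $\delta$ as a summand. We evaluate them in the ordered ring $\mathbb R[\delta]$, where a polynomial is positive if its lowest-order nonzero coefficient is positive. Equivalently, it is positive for all sufficiently small real $\delta>0$. Solved forms remain equivalent to their literals in this ring.

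## 2 Quantifier Instantiation for Both Theories

### 2.1 The Procedure and Its Soundness

Figure 1 restates the procedure of [11] so that its selection functions share one loop. They differ only in the *rule* used in step $i$. A rule returns a linear term $s$ whose variables are among $\vec k,e_{i+1},\dots,e_n$, together with a positive integer $c$. In LRA, $c=1$. In LIA, $s$ may have rational coefficients, but $cs$ is an integer term. By induction, in LIA, **$\theta\vec w$ is always a tuple of integer terms**.

```
P(∃a ∀x φ[a,x]):
  take fresh constants k for a and e for x;  Γ := ∅
  loop
    if Γ has no model, answer "unsat"
    if Γ ∪ {¬φ[k,e]} has no model, answer "sat"
    choose a model I of Γ ∪ {¬φ[k,e]}
    add φ[k,S(I)]↓ to Γ

S(I):
  w := (e_1,…,e_n);  θ := 1
  for i = 1,…,n
    ψ := ¬φ[k,w], with both sides of each atom multiplied by θ
    choose a set M of literals over the atoms of ψ
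      that is true in I and propositionally entails ψ
    apply the rule to the bounds on e_i in M, obtaining s and c
    w := w{e_i ↦ s};  θ := θ·c
  return w
```

**Fig. 1.** The procedure $\mathcal P$ and its selection function $\mathcal S$.

The returned tuple $\vec w$ contains no $e_i$. The operator $\downarrow$ turns $\varphi[\vec k,\vec w]$ into a formula of the theory, which we call an *instance*.

- In LRA, write each atom as $r+p(\delta)>0$, where $r$ is free of $\delta$ and $p(0)=0$. Replace it by $r\ge0$ if $p$ is positive, and by $r>0$ otherwise. This preserves its truth value.
- In LIA, round each $w_j$ up or down. The rounded value is named by a fresh constant $d$, defined by $0\le\theta d-\theta w_j<\theta$ or by $0\le\theta w_j-\theta d<\theta$. We allow any choice of directions, including that of [11].

In both cases the value of $\vec k$ determines whether the instance holds, with each $d$ taking its defined value.

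**Lemma 1.** *Any answer given by $\mathcal P$ is correct.*

*Proof.* Suppose that $\forall\vec x\,\varphi[\vec k,\vec x]$ holds at some value of $\vec k$. There, each instance has the truth value of $\varphi$ at an actual point. In LIA this is the rounded point. In LRA it is obtained by taking a real $\delta>0$ small enough for the finitely many atoms. So all instances hold, and the answer cannot be "unsat".

If the answer is "sat", then $\Gamma$ has a model and entails $\varphi[\vec k,\vec e]$. Since $\vec e$ does not occur in $\Gamma$, that model satisfies $\forall\vec x\,\varphi[\vec k,\vec x]$. ∎

### 2.2 Termination of the Procedure

**Definition 1.** A rule is *finite* if, for given $\psi$, $i$ and $\theta$, it has only finitely many results as $\mathcal I$ and $M$ vary. It is *safe* if, whenever Figure 1 applies it,

- (a) the value $s^{\mathcal I}$ satisfies every bound on $e_i$ in $M$, the bounds being evaluated in $\mathcal I$; and
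- (b) in LIA, $s^{\mathcal I}-e_i^{\mathcal I}\in\theta\mathbb Z$.

**Lemma 2.** *With a safe rule, the following holds throughout $\mathcal S(\mathcal I)$: we have $\mathcal I\models\neg\varphi[\vec k,\vec w]$ and, in LIA, $\vec w^{\mathcal I}\in\mathbb Z^n$.*

*Proof.* This holds initially. Suppose it holds before step $i$. Then $M$ exists, since we can take all true literals over the atoms of $\psi$. Put $\mathcal J=\mathcal I[e_i\mapsto s^{\mathcal I}]$. By (1), it suffices to prove the claim for the *old* tuple $\vec w$ in $\mathcal J$.

In LIA, $e_i$ has moved by a multiple of $\theta$, and $\theta\vec w$ has integer coefficients. Hence $\mathcal J$ and $\vec w^{\mathcal J}$ are integral. In either theory, (a) gives $\mathcal J\models M$, because the literals without $e_i$ are unaffected. Hence $\mathcal J\models\neg\varphi[\vec k,\vec w]$. ∎

**Theorem 1.** *With a finite and safe rule, every run of $\mathcal P$ terminates with the correct answer.*

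*Proof.* The function $\mathcal S$ takes $n$ steps, each with finitely many outcomes. Its results therefore lie in a finite set that does not depend on $\mathcal I$. By Lemma 2, any instance formed from $\vec w=\mathcal S(\mathcal I)$ is false at $\vec k^{\mathcal I}$, since rounding leaves an integer unchanged. All earlier instances are true there, because $\mathcal I\models\Gamma$. So no tuple is returned twice, and the loop stops. Lemma 1 gives correctness. ∎

## 3 Instantiation for LRA-Formulas

Figure 2 gives the two real rules, with $e=e_i$. The midpoint rule is that of [11, Fig. 4]. The infinitesimal rule is that of [11, Fig. 3], except that the original uses $\delta$ in every step. The two versions agree when $n=1$.

> **Infinitesimal rule.** Tighten each bound $e>\ell$ to $e\ge\ell+\delta^i$, and each bound $e<u$ to $e\le u-\delta^i$. Then return a greatest lower bound or a least upper bound. If there are no bounds, return $0$.
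>
> **Midpoint rule.** Let $\ell$ be a greatest lower bound and $u$ a least upper bound. Return $(\ell+u)/2$ if both exist, $\ell+1$ if only $\ell$ exists, $u-1$ if only $u$ exists, and $0$ otherwise.

**Fig. 2.** Rules for LRA. Bounds come from $M$ and are compared by their values in $\mathcal I$. Ties are broken arbitrarily.

**Theorem 2.** *With either rule of Figure 2, every run of $\mathcal P$ on an ∃∀ sentence of LRA terminates with the correct answer.*

*Proof.* Each result is built from at most two literals, so both rules are finite. By Theorem 1 it remains to check (a), which is vacuous if there are no bounds.

*Infinitesimal rule.* Before step $i$, only powers of $\delta$ with exponent below $i$ have been introduced. The gap between $e^{\mathcal I}$ and a strict bound is thus a positive polynomial of degree less than $i$, so it exceeds $\delta^i$. Hence the tightened bounds define a closed interval containing $e^{\mathcal I}$. The rule returns an endpoint of this nonempty interval.

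*Midpoint rule.* If $\ell$ and $u$ both exist and have the same value, then $s^{\mathcal I}=e^{\mathcal I}$. Otherwise $s^{\mathcal I}$ is strictly above all lower bounds and strictly below all upper bounds. ∎

### 3.1 Comparison to Existing Approaches

The proof of Lemma 7 in [11] infers from $\ell<u$ that $\ell+\delta$ satisfies the upper bound $u$. This can fail once the bounds contain $\delta$, and no way of resolving the rule's choices avoids the failure. The following example explains our correction; the proofs above do not depend on it.

*Example 1.* Consider $\forall xyz\,\neg\chi$, where

$$\chi\;=\;x>2y\,\wedge\,x>-2y\,\wedge\,x>2z\,\wedge\,x>-2z\,\wedge\,y\approx0\,\wedge\,z\approx0 .$$

The sentence is false, since $(1,0,0)$ satisfies $\chi$. Write $x,y,z$ also for $e_1,e_2,e_3$. Every model of $\chi$ has $y=z=0$, so the four lower bounds on $x$ tie. With a shared $\delta$, one possible selection is the following.

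| Variable | Bound used | $s$ | $\vec w$ afterwards |
|---|---|---|---|
| $x$ | $x>2y$ | $2y+\delta$ | $(2y+\delta,\,y,\,z)$ |
| $y$ | $y\le0$ | $0$ | $(\delta,\,0,\,z)$ |
| $z$ | $z>-\delta/2$ | $\delta/2$ | $(\delta,\,0,\,\delta/2)$ |

The final tuple falsifies $\chi$. The instance is therefore $\top$, and this iteration can repeat forever.

No other choices help. For the final tuple to satisfy $\chi$, steps 2 and 3 must both return terms of value $0$ in $\mathcal I$. But if a variable has a strict lower bound of value $-\delta/2$ and a strict upper bound of value $\delta/2$, the rule gives it a value at least $\delta/2$ or at most $-\delta/2$.

- If step 1 returns $\delta\pm2z$, then $y$ is such a variable in step 2.
- If step 1 returns $\delta\pm2y$, the strict bounds on $y$ have absolute value $\delta/4$ or $\delta/2$. The only candidate of value $0$ in step 2 is then the constant $0$. After choosing it, $z$ is such a variable in step 3.

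Thus every instance ever added is $\top$, and no run gives an answer. With the corrected rule, the last row of the table compares $-\delta/2+\delta^3$ with $0$ and returns $0$. The instance is $\bot$, and the answer is "unsat". ∎

The correction uses standard devices. Virtual substitution treats the infinitesimals of different variables separately [10, 9], and successive powers of one small quantity are the classical perturbation of linear programming [2].

## 4 Instantiation for LIA-Formulas

Figure 3 gives the integer rule, again with $e=e_i$.

> **Integer rule.** Use any case that applies.
>
> - Take a lower bound $ce\ge\ell$ with $(\ell/c)^{\mathcal I}$ greatest. Return $s=(\ell+\rho)/c$ and $c$, where $\rho=(ce-\ell)^{\mathcal I}\bmod\theta c$.
> - Take an upper bound $ce\le u$ with $(u/c)^{\mathcal I}$ least. Return $s=(u-\rho)/c$ and $c$, where $\rho=(u-ce)^{\mathcal I}\bmod\theta c$.
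> - If there are no bounds, return $s=e^{\mathcal I}\bmod\theta$ and $c=1$.

**Fig. 3.** The rule for LIA.

With this rule, $\mathcal S$ is the selection function of [11, Fig. 7]. That function makes the same choices, but stores the numerator $t=cs$. It applies a "substitution with coefficients", which sends $c(be+r)$ to $bt+cr$ when $r$ is free of $e$. Since

$$bt+cr=c\cdot\big((be+r)\{e\mapsto s\}\big),$$

its update substitutes $s$ for $e$ and multiplies by $c$. So before step $i$, its $\psi$ and $\theta$ are ours, and its stored tuple is $\theta\cdot(w_1,\dots,w_{i-1})$. Its final integer division by $\theta$ is our rounding.

**Theorem 3.** *With the rule of Figure 3, every run of $\mathcal P$ on an ∃∀ sentence of LIA terminates with the correct answer.*

*Proof.* There are finitely many bounds and remainders, so the rule is finite. In the first case, division with remainder gives $(ce-\ell)^{\mathcal I}=q\theta c+\rho$ with integers $q,\rho\ge0$. Therefore

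$$(\ell/c)^{\mathcal I}\;\le\;s^{\mathcal I}\;=\;e^{\mathcal I}-q\theta\;\le\;e^{\mathcal I}. \tag{2}$$

The left inequality gives all lower bounds, the right inequality gives all upper bounds, and the equality gives (b). The second case is symmetric. In the third, (a) is vacuous and (b) is immediate. The rule is thus safe, and Theorem 1 applies. ∎

*Example 2.* Let $\neg\varphi$ be $2e_1\approx k+e_2\wedge e_2\ge0$, and let $\mathcal I$ give $(k,e_1,e_2)$ the values $(1,4,7)$.

| Variable | $\theta$ | Bound used | $s$ | $\vec w$ afterwards | $\vec w^{\mathcal I}$ |
|---|---|---|---|---|---|
| $e_1$ | 1 | $2e_1\ge k+e_2$ | $(k+e_2)/2$ | $((k+e_2)/2,\ e_2)$ | $(4,7)$ |
| $e_2$ | 2 | $2e_2\ge0$ | $1$ | $((k+1)/2,\ 1)$ | $(1,1)$ |

The second step lowers $e_2$ in strides of $\theta=2$. This carries the counterexample from $(4,7)$ through $(3,5)$ and $(2,3)$ to $(1,1)$. Going all the way to the bound would give $(1/2,0)$, and neither rounding of that point is a counterexample. ∎

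### 4.1 Comparison to Existing Approaches

In [11], model preservation for LIA takes Lemmas 10–12. They establish a congruence modulo $\theta c$, check each kind of literal under substitution with coefficients, carry a divisibility invariant and a formula equivalence through the recursion, and translate the result back to integer division. Here that work is done by (2) and by Lemma 2, which also serves for LRA.

The methods of [8, 5, 3] work with divisibility constraints, which one elimination step creates and later steps must respect. Our proof needs no such constraints, because the counterexample always moves by an integer vector. The proof in [7] uses faces of polyhedra, Cramer's rule and Carathéodory's theorem. It gives size bounds that ours does not, but it concerns the existence of witnesses and does not analyze these selection functions.

The property supplied by Lemma 2 cannot be bypassed. If a model of $\neg\varphi[\vec k,\vec e]$ could satisfy the instance formed from it, a run could choose that model forever.

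## 5 Conclusion

For ∃∀ sentences of LRA or LIA, completeness of the procedure of [11] comes down to keeping one value in an interval and, over the integers, in a residue class. This proves the integer and midpoint versions as they were given, and the infinitesimal version once each variable has its own power of $\delta$. Another finite rule can be justified by checking the same two conditions. We have not treated mixed real and integer variables or further quantifier alternations.

## References

1. N. Bjørner and M. Janota. Playing with quantified satisfaction. In *LPAR (short papers)*, 2015.
2. A. Charnes. Optimality and degeneracy in linear programming. *Econometrica* 20, 1952.
3. D. Chistikov, A. Mansutti and M. R. Starchak. Integer linear-exponential programming in NP by quantifier elimination. In *ICALP*, 2024. arXiv:2407.07083.
4. D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence* 7, 1972.
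5. A. Farzan and Z. Kincaid. Linear arithmetic satisfiability via strategy improvement. In *IJCAI*, 2016.
6. J. Ferrante and C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM Journal on Computing* 4, 1975.
7. C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra and G. Zetzsche. An efficient quantifier elimination procedure for Presburger arithmetic. In *ICALP*, 2024. arXiv:2405.01183.
8. A. Komuravelli, A. Gurfinkel and S. Chaki. SMT-based model checking for recursive programs. In *CAV*, 2014. arXiv:1405.4028.
9. M. Košta, T. Sturm and A. Dolzmann. Better answers to real questions. *Journal of Symbolic Computation* 74, 2016. arXiv:1501.05098.
10. R. Loos and V. Weispfenning. Applying linear quantifier elimination. *The Computer Journal* 36, 1993.
11. A. Reynolds, T. King and V. Kuncak. An instantiation-based approach for solving quantified linear arithmetic. arXiv:1510.02642, 2015.
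12. A. Reynolds, T. King and V. Kuncak. Solving quantified linear arithmetic by counterexample-guided instantiation. *Formal Methods in System Design* 51, 2017.
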